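# Adaptive Convex Penalties: Exactly which supports are recovered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive estimator of El Halabi, Bach and Cevher, who proved its oracle property in fixed dimension for *strongly stable* supports. We replace their sufficient conditions by necessary and sufficient ones, for general monotone convex regularizers, and prove two-sided finite-sample bounds that allow more variables than observations. With Gaussian noise and least-squares weights, decomposability at a single point decides recovery for almost every signal. We deduce a combinatorial criterion for the convex relaxations of set functions. We also show that every family of supports containing the full set is exactly the family recovered by some norm.

## 1 Introduction

Structured sparsity encodes prior knowledge about which coefficients of a parameter vector can be non-zero together. Convex penalties are known for families of patterns closed under intersection [3], for unions of groups [4], and for priors described by submodular or general set functions [5, 6]. Their support recovery guarantees usually need an irrepresentability condition on the design.

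For the Lasso, Zou [2] removed this condition with data-dependent weights. El Halabi, Bach and Cevher [1] extended his result to monotone convex regularizers. Their main theorem [1, Thm. 2] gives the oracle property, in fixed dimension, when the true support is *strongly stable*. Their necessary condition [1, Thm. 1] is only *weak stability*, and they leave the high-dimensional case open.

The two conditions are far apart. For the set-cover penalty with connected overlapping groups, no non-empty proper support is strongly stable. This leads us to ask:

> For which regularizers, signals and tuning parameters does the adaptive estimator recover the support?

Related results rely on particular geometry. Percival [7] analyzes a latent group Lasso with adaptive group weights, assuming locally unique decompositions. Vaiter, Peyré and Fadili [10] treat partly smooth penalties without weights. Graczyk et al. [8] characterize pattern recovery for polyhedral gauges and their thresholded versions. Hejný et al. [9] obtain limiting recovery probabilities, and a two-step procedure, for sums of a polyhedral and a smooth function. To our knowledge, no exact criterion was known for the estimator of [1] with a general regularizer.

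Our contributions are as follows.

- We characterize the oracle property under Gaussian noise and least-squares weights. For general noise and arbitrary $\sqrt n$-consistent weights, we show that the exact condition is *local stability* (Section 3.2).
- We bound the recovery probability from both sides in finite samples, and obtain the oracle property in high dimension (Section 3.3).
- We realize every family of supports containing the full set as the family recovered by a norm. Strong stability can only certify intersection-closed families (Section 3.4).
- We express local stability in terms of the set function, for both of its standard relaxations (Section 4).

Proofs are collected in the Appendix.

**Notation.** Let $V=\{1,\dots,d\}$, let $e_i$ be the basis vectors, and let $\mathbb R^J$ be the space of vectors supported in $J\subseteq V$. We write $w_J$ for the projection of $w$ on $\mathbb R^J$, $\Phi_J$ for the restriction of a function $\Phi$ to $\mathbb R^J$, and $w(A)=\sum_{i\in A}w_i$. Absolute values, powers, quotients, inequalities and the product $\circ$ act coordinatewise. We set $\|v\|_G^2=v^\top Gv$, and $a_n\ll b_n$ means $a_n/b_n\to0$.

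## 2 Set functions and their convex relaxations

A *regularizer* is a convex function $\Phi:\mathbb R^d\to[0,\infty]$ that is finite near the origin, has $\Phi(0)=0$, and satisfies $\Phi(x)\le\Phi(x')$ whenever $|x|\le|x'|$. Every function allowed in [1, Thm. 2] has these properties.

The main examples come from a monotone set function $F:2^V\to[0,\infty]$ with $F(\varnothing)=0$ and $0<F(\{i\})<\infty$. Let $p\in(1,\infty]$ and $1/p+1/q=1$, and consider
$$F_p(w)=\tfrac1qF(\operatorname{supp}w)+\tfrac1p\|w\|_p^p .$$
For $p=\infty$ the last term is the constraint $\|w\|_\infty\le1$. Put $\Psi(\kappa)=\max_{A\subseteq V}[\kappa(A)-F(A)]$. The homogeneous convex envelope $\Omega_p$ of $F_p$ [6] and its convex envelope $\Theta_p$ [1] are the closed convex functions with conjugates
$$
\Omega_p^*(s)=\begin{cases}0&\text{if }\Psi(|s|^q)=0,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\Theta_p^*(s)=\tfrac1q\Psi(|s|^q). \tag{1}
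$$
Both are regularizers. Except for $\Theta_\infty$, they are finite everywhere.

## 3 Recovery properties of convex regularizers

We observe $y=Xw^*+\epsilon$, where $X\in\mathbb R^{n\times d}$ is deterministic and the noise is i.i.d. with mean zero and variance $\sigma^2>0$. Let $J=\operatorname{supp}w^*$ and $k=|J|\ge1$. Given $\alpha\in(0,1)$, $\lambda=\lambda_n>0$ and a pilot estimator $w^0$, the adaptive estimator $\hat w$ solves
$$
\min_w\ \tfrac12\|y-Xw\|_2^2+\lambda\,\Phi\big(|w^0|^{\alpha-1}\circ|w|\big). \tag{2}
$$
If $w^0_i=0$, both $w_i$ and the $i$-th argument of $\Phi$ are set to zero. The argument of $\Phi$ is expected to approach
$$x^*=|w^*|^\alpha .$$
Let $\mathcal S$ be the event that (2) has a unique solution and that its support is $J$.

In the *classical regime*, $d$, $w^*$, $\Phi$ and the noise law are fixed, $X^\top X/n\to Q\succ0$, and the largest row norm of $X$ is $o(\sqrt n)$. The *oracle property* is
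$$
P(\mathcal S)\to1
\quad\text{and}\quad
\sqrt n(\hat w_J-w^*_J)\xrightarrow{d}\mathcal N(0,\sigma^2Q_{JJ}^{-1}).
$$

### 3.1 Locally stable supports

For $x\in\mathbb R^J\cap\operatorname{int}\operatorname{dom}\Phi$, define
$$
K(x)=\{u\in\mathbb R^{J^c}:\ \Phi(x+\Delta)\ge\Phi(x)+\langle u,\Delta\rangle\ \text{ for all }\Delta\in\mathbb R^{J^c}\}.
$$
Let $m_i(x)=\Phi'(x;e_i)$ be the directional derivative, and let $m(x)=\min_{i\notin J}m_i(x)$, with $m=\infty$ if $J=V$. Each $m_i$ is upper semicontinuous and locally bounded.

The set $K(x)$ is convex and invariant under sign changes. Hence $u\in K(x)$ and $|u'|\le|u|$ imply $u'\in K(x)$. Since $m_i(x)=\max_{u\in K(x)}u_i$,
$$
\{u:\|u\|_1\le m(x)\}\subseteq K(x)\subseteq\{u:|u_i|\le m_i(x)\text{ for all }i\notin J\}. \tag{3}
$$

Following [1], $\Phi$ is *decomposable* at $x$ if $\Phi(x+\Delta)\ge\Phi(x)+M\|\Delta\|_\infty$ for some $M>0$ and all $\Delta\in\mathbb R^{J^c}$. At interior points, the best constant is $m(x)$. The set $J$ is *weakly stable* if this holds at some point with support $J$. It is *strongly stable* if this holds on all of $\mathbb R^J$ with a common constant. We use an intermediate notion.

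**Definition 1 (Local stability).** $J$ is *locally stable* at $x^*$ if $m$ is bounded away from zero on a neighbourhood of $x^*$ in $\mathbb R^J$.

### 3.2 Adaptive estimation in fixed dimension

The theorem of [1] assumes that $x^*\in\operatorname{int}\operatorname{dom}\Phi$, that $J$ is strongly stable, and that
$$n^{\alpha/2}\ll\lambda_n\ll\sqrt n. \tag{4}$$
Our main result identifies what is needed of each assumption.

**Theorem 1 (Exact criterion).** Consider the classical regime with Gaussian noise and the least-squares pilot. Let $Z$ be a standard Gaussian vector in $\mathbb R^J$. For every regularizer $\Phi$, signal $w^*$ and sequence $\lambda_n>0$, the oracle property holds if and only if

1. $x^*\in\operatorname{int}\operatorname{dom}\Phi$;
2. $\lambda_n\big[\Phi\big((1+t/\sqrt n)x^*\big)-\Phi(x^*)\big]\to0$ for every $t>0$;
3. $\lambda_n n^{-\alpha/2}\,m(x^*+Z/\sqrt n)\to\infty$ in probability.

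If condition 1 holds and $\Phi(x^*)>0$, then condition 2 is equivalent to $\lambda_n\ll\sqrt n$.

The criterion does not involve the design, and $m$ may be discontinuous. For typical signals it reduces to the single number $m(x^*)$.

**Corollary 1.** In the setting of Theorem 1, fix $J\ne V$. For Lebesgue-almost every $w^*\in\mathbb R^J$ with $x^*\in\operatorname{int}\operatorname{dom}\Phi$, the following holds.

- If $m(x^*)>0$ and $\lambda_n\ll\sqrt n$, the oracle property holds if and only if $n^{\alpha/2}\ll\lambda_n$.
- If $m(x^*)=0$, no sequence $\lambda_n$ gives the oracle property, and $P(\mathcal S)\to0$ whenever $\lambda_n\ll\sqrt n$.

Thus the inequality defining weak stability, tested at $x^*$, is almost always both necessary and sufficient. The next result allows general noise and pilots, as in [1].

**Theorem 2 (Arbitrary pilots).** Consider the classical regime, with $x^*\in\operatorname{int}\operatorname{dom}\Phi$.

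- If $J$ is locally stable at $x^*$, the oracle property holds under (4) for every pilot with $w^0-w^*=O_P(n^{-1/2})$.
- Otherwise, for every $\lambda_n\ll\sqrt n$, there is such a pilot for which $P(\mathcal S)\to0$.

Strong stability implies local stability, so the first part contains the theorem of [1].

**Remark 1.** The definition in [1] could be read as allowing the constant in strong stability to depend on the point. The proof there uses a common constant, and some uniformity is indispensable. Take $w^*=e_1$ and
$$\Phi(x)=\max\{(\,||x_1|-1|+|x_2|\,)^2,\ |x_2|\}+4|x_1|-1$$
on $\{|x_2|\le1\}$, with $\Phi=\infty$ elsewhere. Then $m(x)=2\,||x_1|-1|$ for $|x_1|\ne1$, and $m(\pm e_1)=1$. So $m$ is positive everywhere, yet conditions 2 and 3 are incompatible.

### 3.3 Adaptive estimation in high dimension

Now let $d$ be arbitrary. Write $X_i$ for the columns of $X$, and $G=X_J^\top X_J$ for the Gram matrix of those indexed by $J$. We assume
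$$\gamma nI\preceq G\preceq\Gamma nI,\qquad \|X_i\|_2^2\le\Gamma n\quad(i\in V), \tag{5}$$
with $\gamma>0$. Let $\bar w\in\mathbb R^J$ be the least-squares estimator on $J$, and let $r=y-X\bar w$. Choose $\rho\in(0,1/2]$ such that
$$\mathcal B=\{x\in\mathbb R^J:|x-x^*|\le\rho x^*\}\subset\operatorname{int}\operatorname{dom}\Phi,$$
and let $L>0$ be a Euclidean Lipschitz constant of $\Phi$ on $\mathcal B$. Set
$$b=\min_{j\in J}|w_j^*|,\qquad \delta=\frac{\lambda Lb^{\alpha-1}}{\sigma\sqrt n},\qquad\theta=\frac{\alpha\rho}{20},$$
$$\mathcal E=\{|\bar w-w^*|\le\theta|w^*|,\ \ |w^0_J-\bar w|\le\theta|w^*|\}.$$
The number $\delta$ controls the bias due to the penalty, in units of the noise. Below, $C,C_0,C_1$ depend only on $\alpha,\gamma,\Gamma$. Define $\bar x\in\mathbb R^J$ and $u^\pm\in\mathbb R^{J^c}$ by
$$
\bar x_j=|w^0_j|^{\alpha-1}|\bar w_j|,\qquad
u_i^\pm=|w_i^0|^{1-\alpha}\big(|X_i^\top r|\pm C_1\delta\sigma\sqrt n\big)_+ .
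$$
These quantities do not involve the solution of (2).

**Definition 2 (Equivariance).** A pilot is *$\pi$-equivariant* if $w^0-\bar w$ coincides with a function of $r$ outside an event of probability $\pi$.

Least squares is $0$-equivariant. The Lasso with a deterministic parameter is $\pi$-equivariant, where $\pi$ is the probability that it is non-unique or misses a sign on $J$ (Section 6.2). False positives are allowed, and no sample splitting is needed.

**Theorem 3 (Two-sided bound).** Assume (5), Gaussian noise, a $\pi$-equivariant pilot, $\delta\le1$ and $\rho b\sqrt n\ge C_0\sigma$. Then, for every regularizer,
$$
\begin{aligned}
P(\mathcal S)&\ge P\big(\mathcal E,\ u^+\in\lambda K(\bar x)\big)-Ck\delta-2\pi,\\
P(\mathcal S^c)&\ge P\big(\mathcal E,\ u^-\notin\lambda K(\bar x)\big)-Ck\delta-2\pi.
\end{aligned}
$$
On $\mathcal S\cap\mathcal E$, we also have $\|X(\hat w-\bar w)\|_2\le C\delta\sigma$.

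The term $Ck\delta$ has no further dependence on $d$. The proof starts from the primal-dual witness construction [13]. The difficulty is that $K$ can be discontinuous, so closeness of the penalized solution to $\bar w$ is not enough. We show that, in suitable coordinates, their *laws* are close in total variation. Lipschitz solution maps were used to discard null sets in [1, Thm. 1] and [14]; here we need a quantitative Jacobian bound that accounts for the random weights.

Under local stability, neither Gaussian noise nor equivariance is required.

**Corollary 2.** Fix $\alpha,\gamma,\Gamma$ and a sub-Gaussian noise law. Let all other quantities, including $d\ge2$ and $\Phi$, vary with $n$ subject to (5). Suppose that $w^0$ has $O_P(k)$ non-zero entries and $\|w^0-w^*\|_2=O_P(\sqrt{k\log d/n})$. Let $M=\inf_{\mathcal B}m>0$. If
$$
\sqrt{\frac{k\log d}{n}}\ll\rho b,
\qquad
\frac{k\,n^{\alpha/2}(\log d)^{1-\alpha/2}}{M}\ll\lambda_n\ll\frac{\sqrt n\,b^{1-\alpha}}{L},
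$$
then $P(\mathcal S)\to1$ and $\sqrt n\|\hat w-\bar w\|_2\to0$ in probability.

The Lasso supplies such a pilot under restricted and sparse eigenvalue conditions [15]. The window reduces to (4) in the classical regime, and it allows $\log d$ to grow as a power of $n$. For the $\ell_1$-norm, high-dimensional guarantees were already known [12]. We do not claim to improve their rates.

### 3.4 Recoverable families of supports

If $J$ and $J'$ are strongly stable, so is $J\cap J'$: keep only the largest coordinate of $\Delta$, which lies outside $J$ or outside $J'$. Local stability has no such restriction.

**Theorem 4.** Let $d\ge2$, and let $\mathcal F$ be any family of non-empty subsets of $V$ with $V\in\mathcal F$. For $c$ large enough,
$$
\Phi(x)=c\|x\|_2+\sum_{A\in\mathcal F}\|x_{A^c}\|_2\prod_{j\in A}\frac{x_j^2}{\|x\|_2^2},\qquad\Phi(0)=0,
$$
is a norm and a regularizer. In the setting of Theorem 1 and under (4), the oracle property holds for every signal whose support is in $\mathcal F$. For every other non-zero signal, $P(\mathcal S)\to0$.

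The condition $V\in\mathcal F$ is necessary, since the full support is always locally stable. The norm has one term per set, so we make no claim of efficiency for large families.

## 4 Recovery properties of combinatorial penalties

In this section $\Phi$ is $\Omega_p$ or $\Theta_p$, and $x\ge0$ is an interior point of its domain with support $J$.

### 4.1 Active sets

Discrete strong stability [1] requires
$$F(A\cup\{i\})>F(A)\qquad\text{for all }i\notin J \tag{6}$$
for every $A\subseteq J$. Discrete weak stability requires it only for $A=J$. The signal determines which sets actually have to be tested.

**Definition 3 (Active sets).** A set $A\subseteq J$ is *active* at $x$ if it maximizes $s^q(A)-F(A)$ among subsets of $J$, for some $s\in\partial\Phi_J(x)$.

Such subgradients are non-negative. For $\Omega_p$, active sets are saturated dual constraints, akin to the weak group-support of [4].

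### 4.2 Relation between active sets and local stability

**Proposition 1.** For $s\in\partial\Phi_J(x)$ and $B\subseteq J^c$, let
$$F_s(B)=\Psi(s^q)+\min_{A\subseteq J}\,[F(A\cup B)-s^q(A)].$$
Then $u\in K(x)$ if and only if some $s\in\partial\Phi_J(x)$ satisfies $|u|^q(B)\le F_s(B)$ for all $B\subseteq J^c$. In particular,
$$m_i(x)=\max_{s\in\partial\Phi_J(x)}F_s(\{i\})^{1/q}.$$

The function $F_s$ plays the role that the contraction $F(J\cup B)-F(J)$ has for submodular functions in [5, 6].

**Theorem 5.** Let $x^*\in\operatorname{int}\operatorname{dom}\Phi$. Then $J$ is locally stable at $x^*$ if and only if (6) holds for every set active at $x^*$.

In the setting of Theorem 1, failure of this condition excludes the oracle property for all sequences $\lambda_n$. This holds for every such signal if $p=\infty$, and for almost every such signal if $p<\infty$.

For the non-homogeneous relaxation and large coefficients, only $J$ is active.

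**Corollary 3.** Let $\Phi=\Theta_p$ with $1<p<\infty$, and suppose $\min_{j\in J}|w_j^*|^{\alpha p}>F(J)$. In the setting of Theorem 1 and under (4), the oracle property holds if and only if $J$ is weakly stable with respect to $F$.

### 4.3 Examples

**Set cover.** Let $F(A)$ be the least number of groups, from a given cover of $V$, needed to cover $A$. Suppose a group contains both $j\in J$ and $i\notin J$. Then $\Phi(e_j)=1$ and $\Phi(e_j+te_i)\le F_p(e_j+te_i)=1+o(t)$, so $J$ is not strongly stable. If the groups form a connected hypergraph, the theorem of [1] therefore covers no non-empty proper support. By Corollary 3, for large coefficients and $p<\infty$, $\Theta_p$ recovers $J$ exactly when every minimum cover of $J$ stays inside $J$.

**Two overlapping groups.** For the groups $\{1,2\}$ and $\{2,3\}$, formula (1) gives $\Omega_p(x)=\|(x_2,|x_1|+|x_3|)\|_p$. Take $J=\{1,2\}$, in the setting of Theorem 1 and under (4).

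- For $p<\infty$, $m(x)=(x_1/\|x\|_p)^{p-1}>0$. The oracle property holds for every signal with support $J$.
- For $p=\infty$, $m(x)=\mathbf 1\{x_1\ge x_2\}$. The oracle property holds exactly when $|w_1^*|>|w_2^*|$. It fails at a tie although $m(x^*)=1$, so the null set in Corollary 1 cannot be removed.

## 5 Conclusion

Adaptive support recovery is governed by the slopes of the regularizer near $|w^*|^\alpha$. For Gaussian noise and least-squares weights these slopes must be large enough in probability, while for arbitrary consistent weights they must be bounded below. The same quantities control recovery in finite samples and in high dimension. They show that convex penalties can recover arbitrary families of supports, well beyond those certified by strong stability.

## 6 Appendix

Changing the signs of columns of $X$, we assume $w^*\ge0$. We use two standard facts.

- At a point $x\in\mathbb R^J\cap\operatorname{int}\operatorname{dom}\Phi$, the sets $\partial\Phi_J(x)$ and $K(x)$ are the projections of $\partial\Phi(x)$ on $\mathbb R^J$ and $\mathbb R^{J^c}$ [11, Thm. 23.9].
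- A Lipschitz map $T$ from a box $W\subset\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere, and $\int_{T(W)}\varphi\le\int_W\varphi(T)\,|\det DT|$ for Borel $\varphi\ge0$. These are Rademacher's theorem and the area formula [16].

### 6.1 The restricted problem

Assume (5), $\delta\le1$ and $\rho b\sqrt n\ge C_0\sigma$. The constants $C$, and those implicit in $\asymp$, depend only on $\alpha,\gamma,\Gamma$. We choose $C_0\ge1$ last.

Let $W_l=\{w\in\mathbb R^J:|w-w^*|\le l\theta w^*\}$ for $l=1,2,3$. Fix $\xi\in\mathbb R^d$ with $|\xi_J|\le\theta w^*$, and define $h$ on $W_3$ by
$$h_j(w_j)=w_j(w_j+\xi_j)^{\alpha-1}.$$
Since $\theta\le\alpha/40$, the ratios $(w_j+\xi_j)/w_j^*$ and $(\alpha w_j+\xi_j)/(\alpha w_j^*)$ lie in $[0.9,1.1]$. As $h_j'=(\alpha w_j+\xi_j)(w_j+\xi_j)^{\alpha-2}$, we obtain
$$
h_j'\asymp(w_j^*)^{\alpha-1},\qquad |(\log h_j')'|\le C/w_j^*,\qquad |h(w)-x^*|\le8\theta x^*\le\tfrac\rho2x^*. \tag{7}
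$$
For $\bar w\in W_2$ and $w^0=\bar w+\xi$, put $a=|w^0|^{1-\alpha}$, $\Lambda=\operatorname{diag}(a_j)_{j\in J}$ and $H=\Lambda G\Lambda$. Then $\bar x=h(\bar w)$, and $a_j\asymp(w_j^*)^{1-\alpha}$ on $J$.

**Lemma 1.** For $\bar w\in W_2$, problem (2) restricted to $\mathbb R^J$ has a unique solution $\tilde w=a\circ\tilde x$. It has support $J$, and $\tilde x=h(T(\bar w))$ for a point $T(\bar w)\in W_3$. Moreover,
$$
\|\tilde w-\bar w\|_G+\|T(\bar w)-\bar w\|_G\le C\delta\sigma,\qquad |T(\bar w)-\bar w|\le\theta w^*. \tag{8}
$$

(a) If $\mathcal S$ holds, then $\hat w=\tilde w$ and $u^-\in\lambda K(\tilde x)$.

(b) $\mathcal S$ holds if $u^+\in\lambda K(x)$ for all $x\in\mathcal B$. It also holds if $u^+\in\lambda K(\tilde x)$ and $\Phi_J$ is differentiable at $\tilde x$.

*Proof.* With $w=a\circ x$, the restricted objective is $\frac12\|x-\bar x\|_H^2+\lambda\Phi(x)$, up to a constant. Let $\tilde x$ minimize it over $\mathcal B$. Comparison with $\bar x$ gives
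$$\tfrac12\|\tilde x-\bar x\|_H^2\le\lambda L\|\tilde x-\bar x\|_2\le C\delta\sigma\|\tilde x-\bar x\|_H.$$
Hence $\|\tilde w-\bar w\|_G\le C\delta\sigma$, and $|\tilde w_j-\bar w_j|\le C\theta w_j^*/C_0$.

For $C_0$ large, (7) now gives $\tilde x=h(T(\bar w))$ with
$$|T_j(\bar w)-\bar w_j|\le C|\tilde w_j-\bar w_j|\le\theta w_j^*.$$
This proves (8). By (7), $\tilde x$ is interior to $\mathcal B$ in $\mathbb R^J$. By strict convexity, it is the unique minimizer over $\mathbb R^J$.

Let $g=X^\top(y-X\tilde w)$ and $\tau=C_1\delta\sigma\sqrt n$. Restricted optimality gives $v=a\circ g_J/\lambda\in\partial\Phi_J(\tilde x)$. By (5) and (8), for $C_1$ large enough,
$$|g_i-X_i^\top r|<\tau\qquad(i\notin J). \tag{9}$$

(a) On $\mathcal S$ the solution lies in $\mathbb R^J$, so it equals $\tilde w$. Perturb it by $t\,a\circ\Delta$, with $\Delta\in\mathbb R^{J^c}$, and let $t\downarrow0$. This gives $\langle a\circ g,\Delta\rangle\le\lambda\Phi'(\tilde x;\Delta)$; coordinates with $a_i=0$ are covered by monotonicity. Thus $a\circ g_{J^c}\in\lambda K(\tilde x)$. By (9), $0\le u^-\le|a\circ g_{J^c}|$, so $u^-\in\lambda K(\tilde x)$.

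(b) In both cases $v+u^+/\lambda\in\partial\Phi(\tilde x)$. In the first case, for $x\in\mathcal B$ and $\Delta\in\mathbb R^{J^c}$,
$$\Phi(x+\Delta)\ge\Phi(\tilde x)+\langle v,x-\tilde x\rangle+\langle u^+,\Delta\rangle/\lambda,$$
and a local subgradient of a convex function is a global one. In the second case, $u^+/\lambda$ extends to a subgradient, whose part in $\mathbb R^J$ must be the gradient $v$.

Apply the subgradient inequality at $(w_J+|w_{J^c}|)/a$, with $0/0=0$. The objective at a feasible $w$ exceeds that at $\tilde w$ by at least
$$\tfrac12\|X(w-\tilde w)\|_2^2+\sum_{i\notin J}\big(|X_i^\top r|+\tau-|g_i|\big)|w_i|.$$
By (9) and $G\succ0$, this is positive unless $w=\tilde w$. ∎

**Lemma 2.** Keep $\xi$ fixed, and let $\bar w\sim\mathcal N(w^*,\sigma^2G^{-1})$ on $\mathbb R^J$. For every Borel set $E$,
$$P(\bar w\in E\cap W_1)\le P\big(\bar w\in W_2,\ T(\bar w)\in E\big)+Ck\delta.$$

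*Proof.* We may assume $k\delta\le1$.

*Jacobian.* Take $\bar w,\bar w'\in W_2$, and mark the objects attached to $\bar w'$ by primes. We have $H(\bar x-\tilde x)\in\lambda\partial\Phi_J(\tilde x)$, and likewise with primes. Monotonicity of the subdifferential gives
$$\big\langle H(\bar x-\bar x')-H(\tilde x-\tilde x')-(H'-H)(\bar x'-\tilde x'),\ \tilde x-\tilde x'\big\rangle\ge0.$$
Therefore
$$\|\tilde x-\tilde x'\|_H\le\|\bar x-\bar x'\|_H+\|(H'-H)(\bar x'-\tilde x')\|_{H^{-1}}. \tag{10}$$

Write $\Lambda'=\Lambda(I+N)$ with $N$ diagonal. Then $\|N\|\le1$, and by (7),
$$|N_{jj}|\le\frac{C|\bar w_j'-\bar w_j|}{w_j^*}\le\frac{C\|\bar x'-\bar x\|_H}{b\sqrt n}.$$
We have $H'-H=\Lambda(NG+GN+NGN)\Lambda$, and $\|\Lambda(\bar x'-\tilde x')\|_2\le C\delta\sigma/\sqrt n$ by (8). The last term of (10) is thus at most $C\|N\|\delta\sigma$. Since $b\sqrt n\ge\sigma$,
$$\|\tilde x-\tilde x'\|_H\le(1+C\delta)\|\bar x-\bar x'\|_H.$$

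So $\bar x\mapsto\tilde x$ is Lipschitz. Wherever its derivative exists, that derivative has $H$-operator norm at most $1+C\delta$, and hence determinant at most $e^{Ck\delta}$ in absolute value. The map $T$ is its conjugate by $h$. By (7) and (8), $h_j'(\bar w_j)/h_j'(T_j(\bar w))\le e^{C\delta}$. Hence $T$ is Lipschitz and $|\det DT|\le e^{Ck\delta}$ almost everywhere.

*Surjectivity.* For $w\in W_1$, the continuous map $v\mapsto w+v-T(v)$ sends $W_2$ into itself, by (8). Brouwer's theorem gives a fixed point, at which $T(v)=w$. Thus $W_1\subseteq T(W_2)$.

*Change of variables.* Let $f$ be the density of $\bar w$, and let $z=G^{1/2}(\bar w-w^*)/\sigma$, a standard Gaussian vector. By (8), $f(T(\bar w))\le f(\bar w)e^{C\delta\|z\|_2}$. The area formula yields
$$
\begin{aligned}
P(\bar w\in E\cap W_1)&\le\mathbb E\big[\mathbf 1\{\bar w\in W_2,\,T(\bar w)\in E\}\,e^{C\delta(k+\|z\|_2)}\big]\\
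&\le P(\bar w\in W_2,\,T(\bar w)\in E)+\mathbb E\,e^{C\delta(k+\|z\|_1)}-1.
\end{aligned}
$$
By independence of the coordinates of $z$, the last expectation is at most $e^{C'k\delta}\le1+C''k\delta$. ∎

### 6.2 Recovery in high dimension (Proof of Theorem 3 and Corollary 2)

*Proof of Theorem 3.* The bound on $\hat w-\bar w$ is part of Lemma 1. Changing the pilot on an event of probability $\pi$ changes each probability in the statement by at most $\pi$. We may therefore assume that $\xi=w^0-\bar w$ is a function of $r$.

Condition on a value of $r$ with $|\xi_J|\le\theta w^*$. This fixes $\xi$ and $u^\pm$, since $w^0_{J^c}=\xi_{J^c}$. The law of $\bar w$ is unchanged, because $\bar w$ and $r$ are independent. The event $\mathcal E$ becomes $\{\bar w\in W_1\}$. Define
$$
\begin{aligned}
E^+&=\{w\in W_3:\ u^+\in\lambda K(h(w)),\ \Phi_J\text{ is differentiable at }h(w)\},\\
E^-&=\{w\in W_3:\ u^-\notin\lambda K(h(w))\}.
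\end{aligned}
$$
By Lemma 1, $T(\bar w)\in E^+$ implies $\mathcal S$, and $T(\bar w)\in E^-$ implies $\mathcal S^c$. The differentiability requirement removes only a Lebesgue-null set. Apply Lemma 2 to $E^\pm$ and integrate over $r$. ∎

*Equivariant pilots.* For least squares, $\xi=(X^\top X)^{-1}X^\top r$. Suppose the Lasso with parameter $\mu$ has a unique solution, positive on $J$. Near this solution its objective, in the variable $\xi=w-\bar w$, equals
$$\tfrac12\|r-X\xi\|_2^2+\mu\,\xi(J)+\mu\|\xi_{J^c}\|_1$$
up to a constant. So $w^0-\bar w$ is a strict local minimizer of this convex function, and hence its unique minimizer. It depends only on $r$.

*Proof of Corollary 2.* We have $\delta\to0$ and $\|\bar w-w^*\|_2=O_P(\sqrt{k/n})$. Hence Lemma 1 applies for large $n$, and $P(\mathcal E)\to1$. Since $r$ is an orthogonal projection of $\epsilon$, a union bound gives $\max_i|X_i^\top r|=O_P(\sqrt{n\log d})$. Hölder's inequality on the support of the pilot gives
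$$\sum_{i\notin J}|w_i^0|^{1-\alpha}=O_P\big(k(\log d/n)^{(1-\alpha)/2}\big).$$
Thus $\|u^+\|_1=O_P(kn^{\alpha/2}(\log d)^{1-\alpha/2})$, which is at most $\lambda_nM$ with probability tending to one. Conclude by (3), Lemma 1(b) and (8). ∎

### 6.3 The exact criterion (Proof of Theorem 1 and Corollary 1)

Let $\xi=(X^\top X)^{-1}X^\top r$ and $Y_n=\sqrt n(\bar x-x^*)$. By the delta method, on $J$,
$$Y_n=(w^*)^{\alpha-1}\circ\big(\alpha\sqrt n(\bar w-w^*)-(1-\alpha)\sqrt n\,\xi_J\big)+o_P(1).$$
The two terms are independent. So $Y_n$ converges in law to a centred non-degenerate Gaussian vector $Y$ in $\mathbb R^J$.

*Step 1: the oracle property implies conditions 1 and 2.* With probability tending to one, $\hat w$ is positive on $J$ and zero elsewhere. Lowering a positive coordinate does not increase the penalty, so optimality gives $G(\hat w-\bar w)\le0$. Hence
$$U_n:=G(\hat w-w^*)/\sqrt n\ \le\ U_n':=G(\bar w-w^*)/\sqrt n$$
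with probability tending to one. Both sides converge in law to $\mathcal N(0,\sigma^2Q_{JJ})$.

The bounded variables $\arctan U'_{n,j}-\arctan U_{n,j}$ thus have mean tending to zero, and they are non-negative with probability tending to one. So they tend to zero in probability. By tightness,
$$\sqrt n(\hat w-\bar w)\to0\quad\text{in probability}. \tag{11}$$

Put $\hat x=\hat w/a$ and $z_n=\sqrt n(\hat x-x^*)$. By (11), $z_n\to Y$ in law. Also $\hat x\in\operatorname{dom}\Phi_J$ on $\mathcal S$. If $x^*$ were not interior to this domain in $\mathbb R^J$, some non-zero $v\in\mathbb R^J$ would satisfy $\langle v,x-x^*\rangle\le0$ throughout the domain. Then $\langle v,Y\rangle\le0$ almost surely, which is impossible. So $\Phi(tx^*)<\infty$ for some $t>1$. As the origin is interior to $\operatorname{dom}\Phi$, condition 1 follows.

Let $\varphi_n(z)=\lambda_n[\Phi(x^*+z/\sqrt n)-\Phi(x^*)]$ on $\mathbb R^J$. On $\mathcal S$, the vector $s_n=a\circ G(\bar w-\hat w)/\sqrt n$ is a subgradient of $\varphi_n$ at $z_n$. By (11),
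$$\varphi_n(z_n)\le\langle s_n,z_n\rangle=o_P(1).$$
For fixed $t>0$, the event $z_n\ge tx^*$ has positive limiting probability, and on it $0\le\varphi_n(tx^*)\le\varphi_n(z_n)$. Since $\varphi_n(tx^*)$ is deterministic, it tends to zero. This is condition 2.

Under condition 1, convexity gives $s\Phi(x^*)\le\Phi((1+s)x^*)-\Phi(x^*)=O(s)$ as $s\downarrow0$. So $\lambda_n\ll\sqrt n$ always implies condition 2, and is equivalent to it if $\Phi(x^*)>0$.

*Step 2: reduction to Theorem 3.* Assume conditions 1 and 2. Choose $t_n\to\infty$ slowly enough that $\rho=t_n/\sqrt n\to0$ and
$$\eta_n:=\lambda_n[\Phi((1+2\rho)x^*)-\Phi(x^*)]+1/n\to0.$$
On the box $|x-x^*|\le2\rho x^*$ we have $\lambda_n|\Phi(x)-\Phi(x^*)|\le\eta_n$. The upper bound follows from monotonicity, and the lower bound from convexity and the symmetry of the box.

We may therefore take $L=2\eta_n/(\lambda_n\rho b^\alpha)$ on $\mathcal B$. Then $\delta=2\eta_n/(\sigma bt_n)\to0$, $\rho b\sqrt n\to\infty$ and $P(\mathcal E)\to1$. By Theorem 3, $P(\mathcal S)\to1$ implies (11), and hence the oracle property. It remains to show that $P(\mathcal S)\to1$ is equivalent to condition 3. Both hold if $J=V$, so let $J\ne V$.

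*Step 3: two distributional facts.* We have $X_{J^c}^\top r=n\Sigma_n\xi_{J^c}$, where $\Sigma_n\to\Sigma\succ0$ is the Schur complement of the $J$-block of $X^\top X/n$. Also $\sqrt n\,\xi_{J^c}$ converges in law to a non-degenerate Gaussian vector $\zeta$. Hence
$$n^{-\alpha/2}u_i^\pm\xrightarrow{d}|\zeta_i|^{1-\alpha}\,|(\Sigma\zeta)_i|. \tag{12}$$
The limit is almost surely positive and has unbounded support.

Next, fix $R$ and condition on $r$ with $\sqrt n\|\xi\|_2\le R$. On $\mathcal E$, the vector $Y_n$ is the image of the Gaussian vector $\sqrt n(\bar w-w^*)$ under the coordinatewise map
$$z\mapsto\sqrt n\big(h(w^*+z/\sqrt n)-x^*\big).$$
By (7), its coordinate derivatives are bounded above and below on the boxes $\sqrt n(W_1-w^*)$, which exhaust $\mathbb R^J$. Its value at zero is $O(R)$. Therefore:

(★) For large $n$, the conditional law of $Y_n$, restricted to $\mathcal E$, has a density on $\{\|z\|_2\le R\}$ that lies between two positive constants independent of $n$ and $r$.

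*Step 4: condition 3.* This condition says that, for all $M$ and $R$, the set
$$D_n=\{z\in\mathbb R^J:\ \|z\|_2\le R,\ \lambda_nn^{-\alpha/2}m(x^*+z/\sqrt n)\le M\}$$
has Lebesgue measure tending to zero.

Suppose it holds. By (★) and the tightness of $Y_n$ and $\sqrt n\,\xi$, we get $\lambda_nn^{-\alpha/2}m(\bar x)\to\infty$ in probability. By (12) and (3), $u^+\in\lambda_nK(\bar x)$ with probability tending to one. Theorem 3 gives $P(\mathcal S)\to1$.

Suppose it fails. Then there are $M$, $R$, an index $i\notin J$ and a subsequence along which the set $D_{n,i}$, defined with $m_i$ in place of $m$, has measure bounded below. By (12), after enlarging $R$, the event
$$\{\sqrt n\|\xi\|_2\le R,\ \ n^{-\alpha/2}u_i^->M\}$$
has probability bounded below. It depends only on $r$. By (★), its intersection with $\mathcal E\cap\{Y_n\in D_{n,i}\}$ also has probability bounded below. On that intersection $u_i^->\lambda_nm_i(\bar x)$, so $u^-\notin\lambda_nK(\bar x)$. By Theorem 3, $P(\mathcal S)\not\to1$. ∎

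*Proof of Corollary 1.* By Lebesgue's density theorem, almost every point with $m>0$ is a density point of $\{m>1/l\}$ for some integer $l$. Almost every point with $m=0$ is a density point of $\{m=0\}$. Preimages of null sets under $w\mapsto|w|^\alpha$ are null, so we may assume that $x^*$ is such a point.

In the first case, $m(x^*+Z/\sqrt n)$ lies between two positive constants with probability tending to one. Condition 3 is then equivalent to $n^{\alpha/2}\ll\lambda_n$.

In the second case, $m(x^*+Z/\sqrt n)=0$ with probability tending to one, so condition 3 always fails. If $\lambda_n\ll\sqrt n$, Steps 2 and 3 apply. By (★) and (12), with probability tending to one, $m(\bar x)=0$ while $u_i^->0$ for all $i\notin J$. Theorem 3 gives $P(\mathcal S)\to0$. ∎

### 6.4 Arbitrary pilots (Proof of Theorem 2)

Fix a small $\rho>0$. For $\lambda_n\ll\sqrt n$ and any $\sqrt n$-consistent pilot, $\delta\to0$ and $P(\mathcal E)\to1$. Lemma 1 is deterministic, so it applies on $\mathcal E$ with $\xi=w^0-\bar w$.

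If $J$ is locally stable, take $\rho$ with $\inf_{\mathcal B}m>0$. We have $\|u^+\|_1=O_P(n^{\alpha/2})=o_P(\lambda_n)$. By (3) and Lemma 1, $P(\mathcal S)\to1$ and (11) holds. The central limit theorem for $\bar w$ gives the oracle property.

Otherwise, there are $i\notin J$ and, for all large $n$, points $x_n\in\mathbb R^J$ with
$$\|x_n-x^*\|_2\le n^{-1/2},\qquad m_i(x_n)\le1/n.$$
Choose $v_n\in\partial\Phi_J(x_n)$; these vectors are bounded. On a small fixed closed box around $a^*=(w^*)^{1-\alpha}$ in $\mathbb R^J$, consider
$$a\mapsto\big(\bar w-\lambda_nG^{-1}(v_n/a)\big)/x_n.$$
This map equals $a^*+O_P(n^{-1/2})$ uniformly, and its Lipschitz constant is $O(\lambda_n/n)$. With probability tending to one, it therefore has a unique fixed point $a=a^*+O_P(n^{-1/2})$.

Define the pilot by $w^0_J=a^{1/(1-\alpha)}$ and $w_l^0=n^{-1/2}$ for $l\notin J$, and arbitrarily on the exceptional event. It is $\sqrt n$-consistent. The fixed-point equation reads $a\circ G(\bar w-a\circ x_n)=\lambda_nv_n$, so $\tilde x=x_n$. By Lemma 1(a) and (3), $\mathcal S\cap\mathcal E$ then forces
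$$n^{\alpha/2}\big(|X_i^\top r|/\sqrt n-C_1\delta\sigma\big)_+\le\lambda_n/n.$$
Since $X_i^\top r/\sqrt n$ has a non-degenerate Gaussian limit, $P(\mathcal S)\to0$. ∎

### 6.5 Arbitrary families of supports (Proof of Theorem 4)

Let $g_A(x)=\prod_{j\in A}(x_j^2/\|x\|_2^2)\ge0$. For $\|v\|_2\le1$, the function $f_{A,v}(x)=g_A(x)\langle v,x_{A^c}\rangle$ is smooth off the origin and positively homogeneous of degree one. Its Hessian annihilates $x$. By compactness, the Hessian has norm at most $c_1/\|x\|_2$ for some $c_1>0$, uniformly in $A$ and $v$.

The Hessian of $\|x\|_2$ is $(I-xx^\top/\|x\|_2^2)/\|x\|_2$. Hence $f_{A,v}+c_1\|\cdot\|_2$ is convex on every segment avoiding the origin. By continuity, as $d\ge2$, it is convex on every segment.

Maximizing over $v$ and summing over $A$ shows that $\Phi$ is convex for $c\ge c_1|\mathcal F|$. It is homogeneous, positive off the origin and invariant under sign changes. So it is a norm and a regularizer.

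Let $x$ have support $J$, let $i\notin J$, and consider the terms of $\Phi(x+te_i)$.

- If $A\not\subseteq J$, the term indexed by $A$ is $O(t^2)$.
- If $A\subsetneq J$, it is smooth and even in $t$, since $x_{A^c}\ne0$. The same holds for $c\|x+te_i\|_2$.
- If $A=J$, it equals $|t|\,g_J(x+te_i)$.

Thus $m_i(x)=g_J(x)>0$ if $J\in\mathcal F$, and $m_i(x)=0$ otherwise. In the first case $J$ is locally stable at $x^*$, and Theorem 2 applies. In the second case $x^*$ is a density point of $\{m=0\}$, and the proof of Corollary 1 gives $P(\mathcal S)\to0$. ∎

### 6.6 Active sets (Proof of Proposition 1, Theorem 5 and Corollary 3)

*Proof of Proposition 1.* The subgradients of $\Phi$ at $x$ are the maximizers of $\langle\cdot,x\rangle-\Phi^*$. Write a candidate as $s+u$, with $s\in\mathbb R^J$ and $u\in\mathbb R^{J^c}$. The linear term does not depend on $u$, and $\Phi^*$ is monotone in absolute values. By (1), $s+u$ is a maximizer exactly when
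$$s\in\partial\Phi_J(x)\quad\text{and}\quad\Psi(s^q+|u|^q)=\Psi(s^q).$$
The equality means that $s^q(A)+|u|^q(B)-F(A\cup B)\le\Psi(s^q)$ for all $A\subseteq J$ and $B\subseteq J^c$. Projecting on $\mathbb R^{J^c}$ gives the description of $K(x)$. The formula for $m_i$ follows because $F_s$ is non-negative and monotone. ∎

*Proof of Theorem 5.* Since $F$ is monotone, the maximum defining $\Psi(s^q)$ is attained inside $J$. The number $F_s(\{i\})$ is finite and continuous in $s$. It is the minimum, over $A\subseteq J$ with $F(A)<\infty$, of
$$\big[F(A\cup\{i\})-F(A)\big]+\big[\Psi(s^q)-s^q(A)+F(A)\big].$$
Both brackets are non-negative. So the condition of the theorem is equivalent to
$$F_s(\{i\})>0\qquad\text{for all }s\in\mathcal P:=\partial\Phi_J(x^*)\text{ and }i\notin J. \tag{13}$$

*Case $p<\infty$.* In the variable $\kappa=s^q\ge0$, the dual objective is $\sum_{j\in J}x_j\kappa_j^{1/q}$ minus a convex function. It is strictly concave, so $\partial\Phi_J(x)$ is a single point. Thus $\Phi_J$ is continuously differentiable on the positive orthant of $\mathbb R^J$, and each $m_i$ is continuous there. Local stability, (13) and $m(x^*)>0$ are therefore equivalent. Corollary 1 gives the last assertion.

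*Case $p=\infty$.* The function $\Phi_J$ is polyhedral, $\mathcal P$ is a polytope, and for small $z\in\mathbb R^J$,
$$\Phi_J(x^*+z)=\Phi_J(x^*)+\max_{s\in\mathcal P}\langle s,z\rangle.$$
Hence $\partial\Phi_J(x)\subseteq\mathcal P$ near $x^*$. By compactness, (13) implies local stability.

Suppose (13) fails for some $i$. On $\mathcal P$ the function $\Psi$ is affine: it is zero for $\Omega_\infty$, and equals $\langle s,x^*\rangle-\Phi(x^*)$ for $\Theta_\infty$. So $s\mapsto F_s(\{i\})$ is concave and non-negative on $\mathcal P$, and it vanishes at some vertex $s^\circ$.

For small $z$ in the interior of the normal cone at $s^\circ$, we have $\partial\Phi_J(x^*+z)=\{s^\circ\}$, and hence $m_i(x^*+z)=0$. This interior is a non-empty open cone. So local stability fails, and condition 3 of Theorem 1 fails for every $\lambda_n$. ∎

*Proof of Corollary 3.* For $x\in\mathbb R^J$ near $x^*$, we have $\min_{j\in J}x_j^p>F(J)$. Put $s=x^{p-1}$, so that $s^q=x^p$. For $A\subsetneq J$,
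$$s^q(J)-F(J)>s^q(A)\ge s^q(A)-F(A).$$
Near $s$ in $\mathbb R^J$, we thus have $\Theta_p^*(s')=(\|s'\|_q^q-F(J))/q$, whose gradient at $s$ is $x$. So $s$ is the unique element of $\partial\Phi_J(x)$, and $J$ is the only active set.

If $J$ is weakly stable with respect to $F$, Theorems 5 and 2 give the oracle property. Otherwise $m$ vanishes near $x^*$ by Proposition 1, and condition 3 of Theorem 1 fails. ∎
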